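# Reciprocal Maximum Likelihood Degrees of Brownian Motion Tree Models with a Molecular Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the reciprocal maximum likelihood degree of the Brownian motion model on any tree when all leaves have the same variance, and more generally when variances agree within groups of leaves that span disjoint subtrees. The answer is an explicit recursion on triples of integers, obtained by integration with respect to the Euler characteristic. When all variances agree, the degree is one only for star trees, and for binary trees it is exponential in the number of leaves.

## 1. Introduction

Fix a tree $T$ with leaves $0,\dots,n$, where $n\ge2$, and with no vertex of degree two. We take $0$ as the root, call its unique neighbour $r$, and reserve the word *leaf* for $1,\dots,n$. The *clade* of a vertex is the set of leaves at or below it. We write $\operatorname{lca}(i,j)$ for the most recent common ancestor of $i$ and $j$, with $\operatorname{lca}(i,i)=i$. Felsenstein's Brownian motion tree model [9] consists of the centered Gaussian distributions whose covariance matrix lies in the linear space

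$$\mathcal L_T=\{\Sigma=(t_{\operatorname{lca}(i,j)})_{1\le i,j\le n}\},$$

which has one parameter $t_v$ for each non-root vertex $v$.

If the species are sampled at the same time and the trait evolves at a constant rate, then all leaves have the same variance. This hypothesis is the *strict molecular clock*. If the rate may change on some edges, as in the local clocks of [8], then two leaves have the same variance whenever no such edge separates them. To cover both cases, call a partition $\mathcal B$ of the leaves *convex* if the subtrees spanned by its blocks are pairwise vertex-disjoint, and set

$$\mathcal L_{T,\mathcal B}=\{\Sigma\in\mathcal L_T \mid t_i=t_j\text{ whenever } i,j \text{ lie in the same block of }\mathcal B\}.$$

The partition into singletons gives $\mathcal L_T$. The partition with one block gives the strict clock model, denoted $\mathcal L_T^{\rm clock}$.

**Definition 1.1** ([12, 2]). The *reciprocal ML-degree* $\operatorname{rmld}(\mathcal L)$ of a linear space $\mathcal L$ of symmetric matrices is the number of invertible complex critical points on $\mathcal L$ of

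$$\ell_S^\vee(\Sigma)=\log\det\Sigma-\operatorname{trace}(S^{-1}\Sigma),$$

for a generic sample covariance matrix $S$.

Without a clock, the reciprocal estimator of a binary tree is rational [12, Theorem 7.3]. For an arbitrary tree, Boege, Coons, Eur, Maraj and Röttger [2] proved that

$$\operatorname{rmld}(\mathcal L_T)=\prod_{v\text{ internal}}\bigl(2^{\operatorname{outdeg}(v)}-\operatorname{outdeg}(v)-1\bigr).\tag{1}$$

Their proof rests on the toric structure of the variety of inverses of $\mathcal L_T$, found in [13]. For the ordinary ML-degree, see [5].

We ask what becomes of (1) under a clock. The closest work that we know is by Cardwell, Maraj and Ribot [3], who impose equalities among leaf variances. They show that the variety of inverses remains toric when only siblings are constrained, and they conjecture that it is not toric otherwise [3, Theorem 4.6, Conjecture 4.7]. Our approach needs no toric structure.

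For $x,y\in\mathbb Q^k$, put

$$\Pi(x)=\prod_{i=1}^k x_i,\qquad \Lambda(x;y)=\Pi(x)+\sum_{i=1}^k y_i\prod_{l\ne i}x_l .$$

Given $k\ge 2$ triples $(a_i,b_i,c_i)$, collect their entries into vectors $a,b,c$. Their *join* is the triple $(a',b',c')$ defined by

$$\begin{aligned}
a'&=2\Pi(a+2b)-2\Pi(2b)-\Lambda(a+b-c;\,b+c)+\Lambda(b-c;\,b+c-a),\\
b'&=2\Pi(a+2b)-\Lambda(2b;\,a/2)-\Lambda(a+b-c;\,b+c),\\
c'&=\Pi(a+2b)-\Pi(2b)-\Pi(a+b-c)+\Pi(b-c).
\end{aligned}\tag{2}$$

**Theorem 1.2.** *Let $\mathcal B$ be a convex partition of the leaves of $T$. Working up from the leaves, assign a triple $x_v$ to each non-root vertex $v$ in two steps.*

1. *Start with $(1,0,0)$ if $v$ is a leaf, and with the join of the triples of its children otherwise.*
2. *If $v$ is the most recent common ancestor of a block, replace this triple $(a,b,c)$ by $(0,a,0)$.*

*Then $x_r=(0,\operatorname{rmld}(\mathcal L_{T,\mathcal B}),0)$.*

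If all blocks are singletons, every leaf receives $(0,1,0)$. The join of $k$ triples $(0,b_i,0)$ is $\bigl(0,(2^k-k-1)\prod b_i,0\bigr)$, so the theorem specializes to (1). The star tree case of (1) is an input to our proof.

**Example 1.3.** Let $r$ have children $1,2,v$, and let $v$ have children $3,4,5$. Without a clock the degree is $16$. Under the strict clock, the joins at $v$ and $r$ are $(1,1,0)$ and $(3,3,1)$, so the degree is $3$. For the blocks $\{1,2\}$ and $\{3,4,5\}$, we get $x_v=(0,1,0)$. The join at $r$ is then $(2,2,1)$, so the degree is $2$.

The strict clock exchanges the roles that star trees and binary trees play in (1). Define the Padovan numbers by $\mathrm{Pad}(0)=\mathrm{Pad}(1)=\mathrm{Pad}(2)=1$ and $\mathrm{Pad}(i)=\mathrm{Pad}(i-2)+\mathrm{Pad}(i-3)$. A *caterpillar* is a binary tree in which every internal vertex has a leaf as a child.

**Theorem 1.4.** *The following hold for the strict clock.*

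*(a) We have $\operatorname{rmld}(\mathcal L_T^{\rm clock})=1$ if and only if $T$ is a star tree.*

*(b) If $T$ is binary, then*

$$3^{n/2-1}\le\operatorname{rmld}(\mathcal L_T^{\rm clock})\le \mathrm{Pad}(3n-5),$$

*with equality on the right exactly for caterpillars.*

For $n=2,3,\dots$, the caterpillars thus have degrees $1,2,5,12,28,65,151,\dots$.

Section 2 expresses the degree as an Euler characteristic, using a theorem of Dimca and Papadima [7]. See [10] for the analogous method for discrete models. Section 3 attaches to each subtree a constructible function of two variables, and shows that such functions reduce to a few basic ones. Section 4 computes how the basic functions combine at a vertex and proves Theorem 1.2. Section 5 proves Theorem 1.4.

## 2. Euler Characteristics

Until Section 5, all spaces are complex. The topological Euler characteristic $\chi$ extends to an additive and multiplicative invariant of constructible sets. For a constructible function $\varphi$ with integer values, write $\int\varphi\,d\chi=\sum_i i\,\chi(\varphi^{-1}(i))$. Integration along the fibers of a morphism preserves constructibility and satisfies Fubini's theorem [11, 14].

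A *cone* is a constructible subset $Y$ of a vector space that is stable under scaling by $\mathbb C^*$. For a linear form $F$, put

$$\varepsilon(Y,F)=\chi(Y\cap\{F=0\})-\chi(Y\cap\{F=1\}),$$

and let $\varepsilon(Y)$ be the value for generic $F$. This number is additive in $Y$ and is unchanged by injective linear maps. Translating one level set of $F$ onto the other shows that

$$\varepsilon(Y,F)=0\quad\text{if } Y \text{ is stable under translation along a line on which } F\not\equiv0.\tag{3}$$

**Proposition 2.1.** *If $\mathcal L$ has dimension $d\ge 2$ and contains an invertible matrix, then*

$$\operatorname{rmld}(\mathcal L)=(-1)^d\,\varepsilon(\{\Sigma\in\mathcal L\mid\det\Sigma\ne0\}).$$

*Proof.* Let $f=\det|_{\mathcal L}$. The critical equations are $df/f=F$, where $F=\operatorname{trace}(S^{-1}\,\cdot\,)$ is a generic linear form. Their solutions are simple by generic smoothness. Consider the gradient map $\mathbb P(\mathcal L)\setminus V(f)\to\mathbb P(\mathcal L^*)$. Since $df/f$ is homogeneous of degree $-1$, each point in the fiber over $[F]$ has exactly one representative that solves the equations. So $\operatorname{rmld}(\mathcal L)$ is the degree of this map; compare [6, Lemma 2.14].

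For any nonconstant homogeneous polynomial $f$ in $d$ variables, [7, Theorem 1] states that this degree is $(-1)^{d-1}\chi\bigl(\mathbb P^{d-1}\setminus(V(f)\cup H)\bigr)$, where $H$ is a generic hyperplane. This complement is isomorphic to $\{f\ne0,\ F=1\}$. The set $\{f\ne0,\ F=0\}$ is a $\mathbb C^*$-bundle, so its Euler characteristic is zero. ∎

Every local computation below reduces to the following cones. Let $e_i$ be the $i$-th elementary symmetric polynomial. For $N\ge1$, define

$$D_N=\{\theta\in\mathbb C^N\mid e_{N-1}(\theta)\ne0\},\qquad D_N^*=D_N\cap\{\theta_1\neq0\},$$

$$Z_N=\Bigl\{\theta\in(\mathbb C^*)^N\Bigm| \sum_i1/\theta_i=0\Bigr\}.$$

The hypersurface $e_{N-1}=0$ is the banana graph hypersurface. We stratify it by coordinate tori, as Aluffi and Marcolli do in [1].

**Lemma 2.2.** *For $N\ge1$,*

$$\varepsilon(D_N)=(-1)^N(2^{N-1}-N),\qquad \varepsilon(D_N^*)=(-1)^N(2^{N-1}-N+1),$$

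$$\varepsilon\bigl((\mathbb C^*)^N\bigr)=(-1)^N,\qquad \varepsilon(Z_N)=(-1)^N(1-2^{N-1}).$$

*Proof.* The origin has $\varepsilon=1$, and every nonzero linear space has $\varepsilon=0$. Inclusion–exclusion gives the value on the torus.

For $N\le2$, the formula for $D_N$ follows from (3). For $N\ge3$, the star tree model with $N-1$ leaves consists of the matrices $\operatorname{diag}(\theta_1,\dots,\theta_{N-1})+\theta_N\mathbf 1\mathbf 1^{\mathsf T}$, whose determinant is $e_{N-1}(\theta)$. Its reciprocal ML-degree is $2^{N-1}-N$ by [2, Theorem 4.1]; see also [6, Theorem 2.13]. Proposition 2.1 then gives $\varepsilon(D_N)$.

Finally, $D_N$ is the disjoint union of $(\mathbb C^*)^N\setminus Z_N$ and the $N$ coordinate tori of dimension $N-1$. Omitting one of these tori leaves $D_N^*$. The two remaining formulas follow by additivity. ∎

## 3. Profiles of Subtrees

In this section we encode the contribution of a subtree to the Euler characteristic by a function on $\mathbb P^1\times\mathbb C$.

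Call a block *open* at a non-root vertex $v$ if it has leaves both inside and outside the clade of $v$. The subtree spanned by such a block contains $v$ and its parent. By convexity, at most one block is open at $v$.

Let $H_v$ be the vector space of assignments $y=(t_w)$, indexed by $v$ and its descendants, that agree on leaves of the same block and vanish on leaves of the open block. In particular, $H_r=\mathcal L_{T,\mathcal B}$. For $y\in H_v$, define

$$P_v(z)=\det\bigl(t_{\operatorname{lca}(i,j)}-z\bigr)_{i,j\text{ in the clade of }v}.$$

This polynomial has degree at most one in $z$, and $\det\Sigma=P_r(0)$. The next lemma is a form of Felsenstein's pruning recursion [9] that remains valid at degenerate parameters.

**Lemma 3.1.** *Let $v$ have children $v_1,\dots,v_k$, and put $Q=P_{v_1}\cdots P_{v_k}$. Then*

$$P_v(z)=Q(t_v)+(z-t_v)Q'(t_v).$$

*Proof.* Let $G_i$ be the matrix defining $P_{v_i}(t_v)$. The matrix defining $P_v(z)$ is $\operatorname{diag}(G_1,\dots,G_k)-(z-t_v)\mathbf 1\mathbf 1^{\mathsf T}$. Apply the identity $\det(G-\eta\mathbf 1\mathbf 1^{\mathsf T})=\det G-\eta\,\mathbf 1^{\mathsf T}\operatorname{adj}(G)\mathbf 1$. The same identity gives $P_{v_i}'=-\mathbf 1^{\mathsf T}\operatorname{adj}(G_i)\mathbf 1$, and the claim follows. ∎

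Let $Y_v\subseteq H_v$ be the cone on which $P_v$ is not the zero polynomial. Let $g_v\colon Y_v\to\mathbb P^1$ give the root of $P_v$, where a nonzero constant has root $\infty$. By Lemma 3.1, a point lies in $Y_v$ exactly when its restrictions lie in the $Y_{v_i}$ and at most one of the $g_{v_i}$ equals $t_v$. In that case $g_v=\nu(g_{v_1},\dots,g_{v_k};t_v)$, where $\nu=\nu(g_1,\dots,g_k;t)$ is defined by

$$\frac1{t-\nu}=\sum_{i=1}^k\frac1{t-g_i},\tag{4}$$

with $1/0=\infty$ and $1/\infty=0$. Throughout, $\nu$ is defined only when at most one $g_i$ equals $t$.

The *profile* of $v$ with respect to a linear form $F$ on $H_v$ is

$$\psi_{v,F}(g,s)=(-1)^{\dim H_v}\,\chi\bigl(\{y\in Y_v\mid g_v(y)=g,\ F(y)=s\}\bigr).$$

It belongs to the group $\mathcal F$ of constructible functions on $\mathbb P^1\times\mathbb C$ that are invariant under $(g,s)\mapsto(\lambda g,\lambda s)$ for $\lambda\in\mathbb C^*$. We write $\equiv$ for congruence modulo the subgroup $\mathcal N\subset\mathcal F$ of functions that do not depend on $s$. This quotient imitates the relation used for varieties with exponentials [4].

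Let $O$, $U$ and $X_\tau$, for $\tau\in\mathbb C^*$, be the indicator functions of

$$\{(0,0)\},\qquad \mathbb P^1\times\{0\},\qquad\{(g,\tau g)\mid g\in\mathbb C\},$$

respectively. We say that $\varphi\in\mathcal F$ has *type* $(a,b,c)$ if there is a finite expression

$$\varphi\equiv aO-\sum_{\tau\in\mathbb C^*} b_\tau X_\tau-cU\qquad\text{with}\quad\sum_\tau b_\tau=b.$$

**Theorem 3.2.** *For every non-root vertex $v$, the profile $\psi_{v,F}$ has type $x_v$ for all $F$ in a Zariski dense subset of $H_v^*$.*

The proof is completed in Section 4. Here we show how to recognize a type and how profiles pass from children to parents. For $g\in\{0,\infty\}$ and $u\in\mathbb C$, define

$$E_g(\varphi)=\varphi(g,0)-\varphi(g,1),\qquad M_u(\varphi)=\int_{\mathbb C}\bigl(\varphi(z,-uz)-\varphi(z,1-uz)\bigr)\,d\chi(z).$$

Let $M(\varphi)$ be the value of $M_u(\varphi)$ for generic $u$.

**Lemma 3.3.** *If $\varphi\in\mathcal F$ satisfies $E_\infty=M_0-M$, then it has type $(M,\ M_0-E_0,\ M-M_0)$.*

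*Proof.* The orbits of $\mathbb C^*$ are the points $(0,0)$ and $(\infty,0)$, the sets $\{0\}\times\mathbb C^*$ and $\{\infty\}\times\mathbb C^*$, and the punctured lines $s=\tau g$ for $\tau\in\mathbb C$. By constructibility, $\varphi$ takes the same value on all but finitely many of these lines. After subtracting an element of $\mathcal N$, it is supported on the two points and finitely many lines. Hence

$$\varphi\equiv aO-\sum_\tau b_\tau X_\tau-cU+\iota I,$$

where $I$ is the indicator function of $(\infty,0)$ and $\iota\in\mathbb Z$.

The four functionals vanish on $\mathcal N$. Evaluating them on this expression, with $b=\sum b_\tau$, gives

$$M=a,\qquad M_0=a-c,\qquad E_0=a-b-c,\qquad E_\infty=\iota-c.$$

The hypothesis says that $\iota=0$. ∎

For $w,u\in\mathbb C$, define operators with arguments and values in $\mathcal F$ by

$$J_w(\varphi_1,\dots,\varphi_k)(g,s)=-\int\prod_{i=1}^k\varphi_i(g_i,s_i)\,d\chi,\qquad R_u\varphi(g,s)=-\int_{\mathbb C}\varphi(g-\eta,\,s-u\eta)\,d\chi(\eta).$$

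The first integral runs over all $(g_1,s_1,\dots,g_k,s_k,t)$ with $\nu(g_1,\dots,g_k;t)=g$ and $wt+\sum s_i=s$. The operator $J_w$ is symmetric and multilinear. If some $\varphi_i$ lies in $\mathcal N$, translating $s_i$ shows that the output lies in $\mathcal N$. The operator $R_u$ also preserves $\mathcal N$. Thus both operators respect $\equiv$.

**Lemma 3.4.** *If $v$ is a leaf, put $H_v^0=0$. If $v$ has children $v_1,\dots,v_k$, put $H_v^0=H_{v_1}\times\dots\times H_{v_k}\times\mathbb C$, with last coordinate $t_v$. For a linear form $F^0$ on $H_v^0$, put $\psi^0=O$ in the first case. In the second case, write $F^0=F_1+\dots+F_k+wt_v$ and put*

$$\psi^0=J_w(\psi_{v_1,F_1},\dots,\psi_{v_k,F_k}).$$

*(a) If $v$ is not the most recent common ancestor of a block, then $H_v=H_v^0$ and $\psi_{v,F^0}=\psi^0$.*

*(b) Otherwise $H_v=H_v^0\oplus\mathbb C\mathbf 1$, and $\psi_{v,F}=R_u\psi^0$ for the extension $F$ of $F^0$ with $F(\mathbf 1)=u$.*

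*(c) If $\varphi$ has type $(a,b,c)$, then $R_u\varphi$ has type $(0,a,0)$ for all but finitely many $u$.*

*Proof.* The description of $H_v$ is immediate for a leaf, so let $v$ be internal. A block that is open at a child has $v$ in its spanning subtree. Hence there is at most one such block $\beta$ among all the children. Every other block meeting the clade of $v$ lies in the clade of one child. So $H_v^0$ consists of the assignments that are constant on blocks and vanish on $\beta$.

If $\beta$ does not exist or is open at $v$, this space is $H_v$. The remaining case occurs exactly when $v$ is the most recent common ancestor of $\beta$. The common value on $\beta$ is then a free parameter of $H_v$, so $H_v=H_v^0\oplus\mathbb C\mathbf 1$.

By (4) and Fubini's theorem, the profile formed with $H_v^0$ in place of $H_v$ is $\psi^0$. This proves (a). Adding $\eta\mathbf 1$ to an assignment replaces $P_v(z)$ by $P_v(z-\eta)$. It therefore adds $\eta$ to $g_v$ and $u\eta$ to $F$, which proves (b).

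For (c), let $u\ne0$. Then $R_uO=-X_u$, and $R_uU$ is the constant $-1$. If $u\ne\tau$, then $R_uX_\tau$ equals $-1$ for $g\neq\infty$ and $0$ for $g=\infty$. The last two functions lie in $\mathcal N$. ∎

## 4. Joins at a Vertex

It remains to evaluate $J_w$ on the basic functions. We write $[\,\cdot\,]$ for the number that is $1$ if a statement holds and $0$ otherwise.

**Proposition 4.1.** *Let $m+p+j\ge2$. Apply $J_w$ to $m$ copies of $O$, the functions $-X_{\tau_1},\dots,-X_{\tau_p}$, and $j$ copies of $-U$. For generic $(w,\tau_1,\dots,\tau_p)$, the result has type $(a,b,c)$, where*

$$\begin{aligned}
a&=[m\ge1]\Bigl(2^{p+1}[j=0]-(-1)^j\bigl(1+p-j+[m=1]\bigr)\Bigr),\\
b&=\Bigl(2-[m=0]-\tfrac12[m=1]\Bigr)2^p[j=0]-(-1)^j(1+p-j),\\
c&=[m\ge1]\Bigl(2^p[j=0]-(-1)^j\Bigr).
\end{aligned}$$

*Proof.* Write the result as $(-1)^{p+j+1}\Phi$, so that $\Phi$ is an integral of a product of indicator functions. Let $g_1,\dots,g_p\in\mathbb C$ be the positions of the inputs $X_{\tau_i}$, and put $\theta_i=t-g_i$. The second coordinate of the output is

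$$F=w't-\sum_{i=1}^p\tau_i\theta_i,\qquad w'=w+\sum_i\tau_i.$$

This is a generic linear form in $(t,\theta)\in\mathbb C^{p+1}$.

**Case $j=0$.** Let $P(z)$ be the tangent line at $t$ to $z^m\prod_i(z-g_i)$, so that $\nu$ is the root of $P$. Then $\Phi(g,s)=\chi(\{\nu=g,\ F=s\})$. Consequently,

$$E_g(\Phi)=\varepsilon(\{\nu=g\}),\qquad M_0(\Phi)=\varepsilon(\{P'\ne0\}),\qquad M(\Phi)=-\varepsilon(\{(t,\theta,z)\mid P(z)\ne0\}).$$

For the last equality, note that $M_u(\Phi)=\varepsilon(\{\nu=z\},F+uz)$. The disjoint union of $\{\nu=z\}$ and $\{P(z)\ne0\}$ is stable under translation of $z$, so (3) applies to it.

Suppose that $m=0$. Then $P(z)=e_p(z-t,\theta)$. The sets $\{\nu=\infty\}$ and $\{P'\ne0\}$ are stable under translation of $t$. The set $\{P(z)\ne0\}$ is stable under simultaneous translation of $t$ and $z$. Hence $E_\infty=M_0=M=0$.

The space $\mathbb C^{p+1}$ is the disjoint union of $\{\nu=0\}$, the set $\{P(0)\ne0\}$, and the set where $P$ is the zero polynomial. The second set is linearly isomorphic to $D_{p+1}$, and the third is stable under translation of $t$. Thus $E_0=-\varepsilon(D_{p+1})$.

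Now suppose that $m\ge1$. Then

$$P(z)=m\,t^{m-1}e_{p+1}(t/m,\ z-t,\ \theta),\qquad P'=m\,t^{m-1}e_p(t/m,\ \theta).$$

Up to linear isomorphism, $\{P(z)\ne0\}$ and $\{P'\ne0\}$ are $D_{p+2}$ and $D_{p+1}$ if $m=1$. They are $D^*_{p+2}$ and $D^*_{p+1}$ if $m\ge2$. In both cases $\{\nu=\infty\}$ is a copy of $Z_{p+1}$.

It remains to describe $\{\nu=0\}$. By (4), its part with $t\ne0$ is given by

$$\theta\in(\mathbb C^*)^p,\qquad \frac{m-1}{t}+\sum_i\frac1{\theta_i}=0.$$

At $t=0$, the map $\nu$ is defined only if $m=1$ and $\theta\in(\mathbb C^*)^p$, and it then equals zero. So for $m\ge2$ the set $\{\nu=0\}$ is a copy of $Z_{p+1}$. For $m=1$ we have $p\ge1$, and the set is $(\mathbb C^*\times Z_p)\sqcup(\{0\}\times(\mathbb C^*)^p)$. Applying (3) to $\mathbb C\times Z_p$ shows that its value of $\varepsilon$ is $-\varepsilon(Z_p)+(-1)^p$.

Lemma 2.2 now gives the following values on $(-1)^{p+1}\Phi$.

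| | $M$ | $M_0$ | $E_0$ | $E_\infty$ |
|---|---|---|---|---|
| $m=0$ | $0$ | $0$ | $p+1-2^p$ | $0$ |
| $m=1$ | $2^{p+1}-p-2$ | $2^p-p-1$ | $-2^{p-1}$ | $1-2^p$ |
| $m\ge2$ | $2^{p+1}-p-1$ | $2^p-p$ | $1-2^p$ | $1-2^p$ |

Every row satisfies $E_\infty=M_0-M$, and Lemma 3.3 yields the stated type.

**Case $j\ge1$.** Let $A_\sigma\subseteq\mathbb C^{p+1}$ be the set of $(t,\theta)$ for which exactly $\sigma$ of the inputs $O$ and $X_{\tau_i}$ have position $t$. Fix $(t,\theta)$ and integrate over the positions of the inputs $U$. Their summands in (4) range freely over $\mathbb P^1$, subject to at most one summand in (4) being infinite.

- Over a point of $A_0$, the fiber $\{\nu=g\}$ is a copy of $\mathbb C^{j-1}$ if $g\ne t$, and consists of $j$ such copies if $g=t$.
- Over a point of $A_1$, the fiber is $\mathbb C^j$ if $g=t$, and is empty otherwise.
- Over all other points, the fiber is empty.

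Therefore

$$\Phi(g,s)=\chi(A_0\cap\{F=s\})+(j-1)\,\chi(A_0\cap\{F=s,\ t=g\})+\chi(A_1\cap\{F=s,\ t=g\}).$$

Expand the indicator functions of $A_0$ and $A_1$ using $[\theta_i\ne0]=1-[\theta_i=0]$. A term in which some $\theta_i$ is unconstrained contributes an element of $\mathcal N$, because $\tau_i\ne0$. Only the terms supported on $\theta=0$ remain. With $\omega(t)=1-[m\ge1][t=0]$, their coefficients are

$$(-1)^p\omega(t)\quad\text{for }A_0,\qquad (-1)^p\bigl(-p\,\omega(t)+[m=1][t=0]\bigr)\quad\text{for }A_1.$$

On $\theta=0$ we have $F=w't$ with $w'\neq0$. It follows that

$$(-1)^p\Phi\equiv-[m\ge1]\,U+(j-1-p)\bigl(X_{w'}-[m\ge1]\,O\bigr)+[m=1]\,O.$$

Multiplying by $(-1)^{j+1}$ gives the stated type. ∎

For $\lambda\in\mathbb C^*$, write $\varphi^\lambda(g,s)=\varphi(g,s/\lambda)$. Note that $\psi_{v,F}^\lambda=\psi_{v,\lambda F}$.

**Corollary 4.2.** *Let $\varphi_i$ have type $(a_i,b_i,c_i)$ for $i=1,\dots,k$, where $k\ge2$. For generic $(\lambda_1,\dots,\lambda_k,w)$, the type of $J_w(\varphi_1^{\lambda_1},\dots,\varphi_k^{\lambda_k})$ is the join of these triples.*

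*Proof.* Rescaling preserves $\mathcal N$, fixes $O$ and $U$, and sends $X_\tau$ to $X_{\lambda\tau}$. Expand $J_w$ multilinearly. There are finitely many terms, and all slopes $\tau$ are nonzero. So for generic $(\lambda_1,\dots,\lambda_k,w)$, Proposition 4.1 applies to every term.

The resulting type is a weighted sum of the triples in that proposition. The sum runs over all ways of labelling each index $i$ by $O$, $X$ or $U$. A labelling is weighted by the product of the corresponding factors $a_i$, $b_i$ or $c_i$. The weighted sums of the relevant expressions are as follows.

| Expression | All labellings | Those with $m=0$ | Those with $m=1$ |
|---|---|---|---|
| $2^p[j=0]$ | $\Pi(a+2b)$ | $\Pi(2b)$ | $\sum_i a_i\prod_{l\ne i}2b_l$ |
| $(-1)^j$ | $\Pi(a+b-c)$ | $\Pi(b-c)$ | $\sum_i a_i\prod_{l\ne i}(b_l-c_l)$ |
| $(-1)^j(1+p-j)$ | $\Lambda(a+b-c;\,b+c)$ | $\Lambda(b-c;\,b+c)$ | not needed |

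Substituting them into Proposition 4.1 gives (2). ∎

*Proof of Theorem 3.2.* We induct from the leaves, using the notation of Lemma 3.4. At a leaf, $\psi^0=O$ has type $(1,0,0)$.

At an internal vertex, choose $F_1,\dots,F_k$ in the dense sets provided by induction, and set $F^0=\sum\lambda_iF_i+wt_v$ with $(\lambda_1,\dots,\lambda_k,w)$ generic. By Corollary 4.2, the type of $\psi^0$ is the join of $x_{v_1},\dots,x_{v_k}$. The forms $F^0$ obtained in this way are Zariski dense. Indeed, their closure contains $F_1+\dots+F_k+wt_v$ for all such $F_i$ and all $w$.

If $v$ is not the most recent common ancestor of a block, Lemma 3.4(a) completes the step. Otherwise, parts (b) and (c) give type $x_v$ for all but finitely many extensions $F$ of each such $F^0$. These extensions are Zariski dense in $H_v^*$. ∎

*Proof of Theorem 1.2.* We first check that $x_v$ has the form $(0,b,0)$ whenever the clade of $v$ is a union of blocks. This is clear if $v$ is the most recent common ancestor of a block. Otherwise $v$ is internal, and the clade of each child is a union of blocks. The claim then follows by induction from (2). In particular, $x_r=(0,b,0)$ for some $b$.

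By Theorem 3.2, we can choose $F$ that is generic for Proposition 2.1 and for which $\psi_{r,F}$ has type $(0,b,0)$. The condition $\det\Sigma\ne0$ means that $P_r$ is nonzero and $g_r\ne0$. Hence

$$\operatorname{rmld}(\mathcal L_{T,\mathcal B})=\int_{\mathbb P^1\setminus\{0\}}\bigl(\psi_{r,F}(g,0)-\psi_{r,F}(g,1)\bigr)\,d\chi(g).$$

This functional vanishes on $\mathcal N$ and takes the value $1$ on each $-X_\tau$. Its value on $\psi_{r,F}$ is therefore $b$. ∎

## 5. Reciprocal ML-degree of strict clock models

For the strict clock, step 2 of Theorem 1.2 occurs only at $r$. In this section we omit that step, so the degree is the first entry of the triple at $r$.

For two triples, the join is a commutative bilinear product, which we denote by $*$. Writing $q_i=b_i+c_i$, formula (2) becomes

$$(a_1,b_1,c_1)*(a_2,b_2,c_2)=\bigl(a_1a_2+a_1q_2+a_2q_1,\ \ a_1a_2+a_1b_2+a_2b_1+q_1q_2,\ \ a_1q_2+a_2q_1\bigr).\tag{5}$$

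**Example 5.1.** The two binary tree shapes with four leaves have degrees $5$ and $3$. The three shapes with five leaves have degrees $12,9,7$. The six shapes with six leaves have degrees $28,22,21,17,16,12$. Thus, unlike (1), the degree is not determined by the out-degrees.

*Proof of Theorem 1.4.* (a) The join of $k\ge2$ copies of $(1,0,0)$ is $(1,1,0)$, so star trees have degree one.

If $T$ is not a star, choose an internal vertex $v\ne r$ whose $k$ children are all leaves. We work over $\mathbb R$ and write $t$ for the common leaf variance. Let $V\subset\mathbb R^n$ be the space of vectors that are constant on the clade of $v$. Each $\Sigma\in\mathcal L_T^{\rm clock}$ acts on $V^\perp$ as the scalar $t-t_v$, so

$$\det\Sigma=(t-t_v)^{k-1}\det(\Sigma|_V).$$

The map $\Sigma\mapsto\Sigma|_V$ is injective on the model. Indeed, a leaf outside the clade of $v$ determines $t$. The pairings among such leaves and the indicator vector of the clade determine all internal parameters except $t_v$. The value $kt+k(k-1)t_v$ of the quadratic form on that indicator vector then determines $t_v$.

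Let $\Omega$ be the open cone in the model on which $\Sigma|_V$ is positive definite. Put $t_0=0$, and choose parameters that are constant along the edges out of $v$ and strictly increasing along all other edges. Then $\Sigma$ is a positive combination of matrices $\xi\xi^{\mathsf T}$, where the $\xi$ are indicator vectors of clades and span $V$. So $\Omega$ meets the hyperplane $t=t_v$, which divides it into two nonempty open sets.

Take $F(\Sigma)=\operatorname{trace}(W\,\Sigma|_V)$ with $W$ positive definite on $V$. On each of the two open sets, $|\det\Sigma|\,e^{-F(\Sigma)}$ is positive and tends to zero at the boundary. By injectivity, it also tends to zero at infinity. It therefore has a critical point in each set. Again by injectivity, these forms $F$ fill an open subset of the real dual space, so they include generic forms. Hence the degree is at least two.

(b) By (5), all triples of a binary tree are nonnegative. At an internal vertex,

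$$b+c-a=a_1b_2+a_2b_1+q_1q_2\ge0.$$

Consequently, a vertex with $i$ internal children satisfies $a\ge(1+i)a_1a_2$. If $\kappa$ internal vertices have $i=0$, then $\kappa-1$ have $i=2$ and $n-2\kappa$ have $i=1$. The degree is thus at least

$$3^{\kappa-1}2^{n-2\kappa}\ge3^{n/2-1}.$$

For the upper bound, let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of triples, and define $A(a,b,c)=(b+c,a,b)$. This map advances a triple of consecutive Padovan numbers by one step, and $A^3=\mathrm{Id}+A$. By (5), multiplication by $\mathbf e_1$ is $L=\mathrm{Id}+A$. The caterpillar with $n$ leaves therefore has triple $\gamma_n=L^{n-1}\mathbf e_1$. Setting $\mathrm{Pad}(-1)=0$, we have $\gamma_2=(\mathrm{Pad}(1),\mathrm{Pad}(0),\mathrm{Pad}(-1))$. So the first entry of $\gamma_n$ is $\mathrm{Pad}(3n-5)$.

Write $\gamma_l=(a,b,c)$. Using (5) and the identities $L\mathbf e_2=AL\mathbf e_1$ and $L\mathbf e_3=A^2\mathbf e_1$, we find

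$$\begin{aligned}
\mathbf e_1*\gamma_l&=\gamma_{l+1}, & L^l\mathbf e_1&=\gamma_{l+1},\\
\mathbf e_2*\gamma_l&=(a,\ a+b+c,\ a), & L^l\mathbf e_2&=(a+2b+c,\ a+b+c,\ a+b),\\
\mathbf e_3*\gamma_l&=(a,\ b+c,\ a), & L^l\mathbf e_3&=(a+b,\ b+c,\ a).
\end{aligned}$$

Hence $\gamma_i*\gamma_l\le L^l\gamma_i=\gamma_{i+l}$ entrywise. If $i,l\ge2$, the middle entries of $\gamma_i$ and $\gamma_l$ are positive, so the inequality is strict in the first entry.

The product $*$ is monotone on nonnegative triples. By induction, the triple of every binary tree with $n$ leaves is at most $\gamma_n$ entrywise. Equality in the first entry forces one child of $r$ to be a leaf. That entry is then the sum of the three entries at the other child, whose triple must therefore equal $\gamma_{n-1}$. By induction, $T$ is a caterpillar. ∎

**Remark 5.2.** Convexity ensures that a subtree shares at most one leaf variance with the rest of the tree. Setting that variance to zero gives the scaling symmetry used in Lemma 3.3. The argument does not cover non-convex partitions. We also leave open whether the upper bound in Theorem 1.4(b) holds for trees that are not binary.
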